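\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb,geometry,hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\dd}{\mathrm d}
\newcommand{\na}{\nabla}
\newcommand{\Id}{\mathrm{Id}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}{Remark}

\title{A short proof of well-posedness and ergodicity for switched saddle search diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Journel and Monmarch\'e showed that a diffusion on the torus which alternates at random between gradient descent and saddle search is well-defined and exponentially ergodic. We derive this from one comparison inequality with Brownian motion. The proof includes pathwise uniqueness, uses no Harnack inequality and no Sobolev regularity theory, and gives explicit constants. It also covers the Euler scheme, uniformly in the step size, and the noisy gentlest ascent dynamics.
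\end{abstract}

\section{Introduction}

\subsection{Overview}

This note concerns the processes proposed in \cite{JM} to locate the minimizers and saddle points of a non-convex potential. The main result of that paper, \cite[Corollary 6]{JM}, states that the idealised switched process is well-defined and converges exponentially fast in total variation to a unique stationary measure. It rests on the same statement for a diffusion with bounded measurable drift, \cite[Proposition 3]{JM}, which also treats the Euler scheme. The difficulty is that the drift is discontinuous.

Our proof of convergence is the following. For any Brownian motion with a bounded adapted drift, Girsanov's theorem and the Cauchy--Schwarz inequality give
\[
\PP(X_1\in A)\geqslant c\,\ell(A)^2,
\]
where $\ell$ is the Lebesgue measure on the torus. Because of the square, this is not a Doeblin minorization, but none is needed. Either $A$ or its complement has measure at least $1/2$. Hence, for two starting points, the probabilities of $A$ differ by at most $1-c/4$, which is a contraction in total variation. The form of the drift plays no role, so the diffusion, its Euler scheme and the switched process are handled alike.

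The same comparison, with one integration by parts, gives pathwise uniqueness. For the main result we take from the literature only It\^o's formula and the theorems of Girsanov and Yamada--Watanabe.

Section~\ref{s:def} recalls the processes and Section~\ref{s:rel} discusses earlier proofs. Section~\ref{s:theory} contains the proofs, ending with the main result, Corollary~\ref{cor:ISP}. Proposition~\ref{p:GAD} reproves \cite[Proposition 4]{JM}, on the gentlest ascent dynamics. It is not used for the main result and can be skipped.

\subsection{The stochastic processes}\label{s:def}

Let $\T^d=\R^d/\mathbb Z^d$. Functions on $\T^d$ are seen as periodic functions, and paths are lifted to $\R^d$. Fix $U\in\mathcal C^2(\T^d)$ and $\varepsilon>0$. Let $v_1(x)$ be any Borel choice of a unit eigenvector for the lowest eigenvalue $\lambda_1(x)$ of $\na^2U(x)$, for instance the first non-zero column, normalized, of $\lim_{s\to\infty}e^{-s(\na^2U(x)-\lambda_1(x)\Id)}$. Set
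\[
H_0=-\na U,\qquad H_1=-(\Id-2v_1v_1^T)\na U,\qquad \sigma=\sqrt{2\varepsilon}.
\]
The \emph{idealised switched process} (ISP) is the pair $(X,I)$, where $I$ jumps between $0$ and $1$ at rate $\nu>0$, independently of a Brownian motion $B$, and
\begin{equation}\label{eq:switch}
\dd X_t=H_{I_t}(X_t)\dd t+\sigma\dd B_t .
\end{equation}
Freezing $I_t=1$ gives the \emph{noisy idealised saddle dynamics} (noisy ISD).

For $\eta>0$, the \emph{noisy gentlest ascent dynamics} (noisy GAD), with noise on the position only, is
\begin{equation}\label{eq:GAD}
\dd X_t=-(\Id-2V_tV_t^T)\na U(X_t)\dd t+\sigma\dd B_t,\qquad \dd V_t=\Psi(X_t,V_t)\dd t,
\end{equation}
where $\Psi(x,v)=-\eta^{-1}(\Id-vv^T)\na^2U(x)v$. The unit vectors $v$ and $-v$ are identified, so that its state space is $\T^d\times\R\mathrm P^{d-1}$.

\subsection{Related works}\label{s:rel}

In \cite{JM}, well-posedness is quoted from the theory of Stroock and Varadhan. Convergence is obtained from Sobolev regularity and a parabolic Harnack inequality for the Fokker--Planck equation. The Euler scheme has a separate argument, in which the accumulated drift is treated as if it were independent of the Gaussian increments. That step is avoided here.

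The closest earlier approach to convergence is Veretennikov's use of Girsanov's theorem to bound from below the overlap of two transition laws, see \cite[Section 2.4]{Ver20} and \cite{AV}. The idea of removing the drift and aiming at Dobrushin's contraction \cite{Dob} comes from there. Testing only sets of measure at least $1/2$ spares us any work on densities or overlaps. This alternative between a set and its complement is familiar from the oscillation lemmas of De Giorgi and Krylov--Safonov, and the resulting criterion is close to Doeblin's original condition \cite[Chapter V]{Doob}. Neither of the two lemmas below is claimed as new.

Pathwise uniqueness for a bounded measurable drift is due to Zvonkin \cite{Zvo} in dimension one and to Veretennikov \cite{Ver81} in general. Simplified proofs, for wider classes of coefficients, are given in \cite{FF,vdL}. We borrow from these works the change of variables (in the resolvent form of \cite{FGP}), the interpolation between two solutions and the exponential weight. The proofs in \cite{FF,vdL} rely on $L^p$ maximal regularity for the heat equation, It\^o's formula for Sobolev functions and exponential moment bounds. We need none of these, thanks to the elementary estimate \eqref{eq:hess}. This shortcut appears to be new, although $L^2$ bounds on second derivatives were used in \cite{DFPR} to get uniqueness in Hilbert spaces from almost every initial point.

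For the noisy GAD, \cite{JM} builds an explicit control and then applies general theorems on hypoelliptic diffusions. We keep its idea of steering $V$ with averaged Hessians. The rest is proved directly, following the known pattern of accessibility plus a local submersion, as in \cite{BLMZ,Shi}.

\section{Theoretical analysis}\label{s:theory}

We write $\|\rho-\rho'\|_{TV}=\sup_A|\rho(A)-\rho'(A)|$, and $|\cdot|$ for the Euclidean norm of vectors, matrices and tensors. All the proofs use the next two lemmas.

\begin{lem}\label{l:half}
Let $(P_t)$ be a Markov semigroup, in discrete or continuous time. Suppose that there are $T>0$, $\alpha\in(0,1)$ and a probability measure $m$ such that
\[
m(A)\geqslant 1/2\quad\Longrightarrow\quad P_T(z,A)\geqslant\alpha\ \text{ for all } z .
\]
Then there is a unique invariant probability measure $\mu$, and $\|\rho P_t-\mu\|_{TV}\leqslant(1-\alpha)^{\lfloor t/T\rfloor}$ for every initial law $\rho$.
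\end{lem}

\begin{proof}
For any $A$, the function $P_T(\cdot,A)$ takes its values in $[\alpha,1]$ if $m(A)\geqslant1/2$, and otherwise in $[0,1-\alpha]$, by considering $A^c$. Its oscillation is thus at most $1-\alpha$, so that
\[
\|\rho P_T-\rho'P_T\|_{TV}\leqslant(1-\alpha)\|\rho-\rho'\|_{TV}.
\]
Let $\mu$ be the unique fixed point of this contraction. Each $\mu P_t$ is also a fixed point, hence equals $\mu$. The bound follows by iteration.
\end{proof}

\begin{lem}\label{l:comp}
Let $\sigma>0$, $W_t=x+\sigma B_t$ and $X_t=W_t+\int_0^t\beta_s\dd s$, where $\beta$ is progressively measurable and $|\beta|\leqslant K$. For every measurable $F\geqslant0$ on $\mathcal C([0,T],\R^d)$, with $\kappa=e^{K^2T/\sigma^2}$,
\[
\big(\E F(W)\big)^2\leqslant\kappa\,\E\big[F(X)^2\big],\qquad \big(\E F(X)\big)^2\leqslant\kappa\,\E\big[F(W)^2\big].
\]
\end{lem}

\begin{proof}
Let $N=-\sigma^{-1}\int_0^\cdot\beta\cdot\dd B$ and $L=e^{N_T-\langle N\rangle_T/2}$. By Girsanov's theorem, the law of $X$ under $L\,\PP$ is that of $W$. Both $L^2$ and $L^{-1}$ are $e^{\langle N\rangle_T}\leqslant\kappa$ times a stochastic exponential, so their expectations are at most $\kappa$. Apply the Cauchy--Schwarz inequality to $\E F(W)=\E[L\cdot F(X)]$ and to $\E F(X)=\E[L^{-1/2}\cdot L^{1/2}F(X)]$.
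\end{proof}

In particular, for $t>0$, the law of $X_t$ is equivalent to the Lebesgue measure. Moreover, the density of $\sigma B_1$ on $[-\frac12,\frac12]^d$ is at least $a=(2\pi\sigma^2)^{-d/2}e^{-d/(8\sigma^2)}$. On the torus, we thus have $\PP(W_T\in A)\geqslant a\,\ell(A)$ for $T\geqslant 1$, and the lemma gives
\begin{equation}\label{eq:key}
\PP(X_T\in A)\geqslant a^2e^{-K^2T/\sigma^2}\,\ell(A)^2,\qquad T\geqslant1,\quad A\subset\T^d .
\end{equation}

\subsection{Noisy ISD and noisy GAD}

The noisy ISD is a particular case of
\begin{equation}\label{eq:sde}
\dd X_t=b(X_t)\dd t+\sigma\dd B_t,
\end{equation}
where $\sigma,K>0$ and $b:\T^d\to\R^d$ is Borel with $|b|\leqslant K$.

\begin{prop}\label{p:wp}
For every initial point $x$ and Brownian motion $B$, Equation~\eqref{eq:sde} has a pathwise unique solution. It is adapted to $B$ and is a Markov process.
\end{prop}

\begin{proof}
Girsanov's theorem provides weak solutions. We use the Yamada--Watanabe theorem in the form \cite[Theorem 21.14]{Kal}: if weak existence and pathwise uniqueness hold from every fixed point, then strong solutions exist for every initial law, and there is a Borel map $S$ such that every solution satisfies $X=S(X_0,B)$ almost surely. The Markov property then follows from $X_{s+\cdot}=S(X_s,B_{s+\cdot}-B_s)$. It remains to prove pathwise uniqueness on $[0,T]$. We work on $\R^d$ and, by scaling, take $\sigma=1$.

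\emph{A bound on Hessians.} Let $g:\R^d\to\R$ be smooth with bounded derivatives, and $W=x+B$. Evaluate at $W_t$ Bochner's identity
\[
|\na^2g|^2=\tfrac12\Delta|\na g|^2+(\Delta g)^2-\operatorname{div}(\Delta g\,\na g),
\]
take expectations and integrate in time. Use It\^o's formula for the first term. For the last one, Gaussian integration by parts gives $|\E\operatorname{div}Z(W_t)|=|\E[B_t\cdot Z(W_t)]|/t\leqslant\sqrt{d/t}\,\|Z\|_\infty$, with $Z=\Delta g\,\na g$. We get
\begin{equation}\label{eq:hess}
\E\int_0^T|\na^2g(W_t)|^2\dd t\leqslant\|\na g\|_\infty^2+T\|\Delta g\|_\infty^2+2\sqrt{dT}\,\|\na g\|_\infty\|\Delta g\|_\infty .
\end{equation}

\emph{Change of variables.} For a bounded Borel $f:\R^d\to\R^d$, set $Rf(y)=\int_0^\infty e^{-\lambda t}\E f(y+B_t)\dd t$ with $\lambda=18K^2$. Differentiating the Gaussian kernel shows that $Rf$ is $\mathcal C^1$, with a Jacobian $\na Rf$ of operator norm at most $\sqrt{2/\lambda}\,\|f\|_\infty=\|f\|_\infty/(3K)$. The map $f\mapsto b+(\na Rf)b$ is therefore a $\frac13$-contraction for the supremum norm. Its fixed point $f$ satisfies $\|f\|_\infty\leqslant3K/2$, so $u=Rf$ is $\frac12$-Lipschitz.

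Let $f_n$ and $u_n=Rf_n$ be the mollifications of $f$ and $u$. Then $\frac12\Delta u_n=\lambda u_n-f_n$, so $\na u_n$ and $\Delta u_n$ are bounded uniformly in $n$. Moreover $(u_n,\na u_n)\to(u,\na u)$ everywhere and $f_n\to f$ almost everywhere, all boundedly. If $X$ solves \eqref{eq:sde}, the drift of $X+u_n(X)$ is $(b+(\na u_n)b-f_n+\lambda u_n)(X)$. Since $X_t$ has a density, we can let $n\to\infty$ in It\^o's formula:
\begin{equation}\label{eq:zvo}
\dd\big(X_t+u(X_t)\big)=\lambda u(X_t)\dd t+\big(\Id+\na u(X_t)\big)\dd B_t .
\end{equation}

\emph{Comparison of two solutions.} Let $X$ and $Y$ be solutions with the same $x$ and $B$. Set $\gamma_t=|\na u(X_t)-\na u(Y_t)|/|X_t-Y_t|$, with $0/0=0$. Then
\[
\gamma_t\leqslant\liminf_n\int_0^1|\na^2u_n(X_t^\theta)|\dd\theta,\qquad X^\theta=\theta X+(1-\theta)Y .
\]
Each $X^\theta$ is $W$ plus a drift bounded by $K$. Fatou's lemma, Minkowski's inequality and Lemma~\ref{l:comp} give
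\[
\E\|\gamma\|_{L^2(0,T)}\leqslant\liminf_n\int_0^1\E\|\na^2u_n(X^\theta)\|_{L^2(0,T)}\dd\theta\leqslant\sup_n\Big(\kappa\,\E\int_0^T|\na^2u_n(W_t)|^2\dd t\Big)^{1/2},
\]
which is finite by \eqref{eq:hess}, applied to each coordinate of $u_n$. Hence $\int_0^T\gamma_t^2\dd t<\infty$ almost surely.

Finally, $D=X+u(X)-Y-u(Y)$ satisfies $|u(X)-u(Y)|\leqslant\frac12|X-Y|\leqslant|D|$. By \eqref{eq:zvo}, the drift of $|D|^2$ is at most $(2\lambda+4\gamma^2)|D|^2$. Thus $e^{-\int_0^t(2\lambda+4\gamma_s^2)\dd s}|D_t|^2$ is a non-negative local supermartingale starting from $0$. It vanishes, and $X=Y$.
\end{proof}

\begin{prop}\label{p:erg}
Let $\alpha=\frac14a^2e^{-2K^2/\sigma^2}$. The solution of \eqref{eq:sde} has a unique invariant probability measure $\mu$. It has a positive density and, for every initial law,
\[
\|\mathrm{Law}(X_t)-\mu\|_{TV}\leqslant(1-\alpha)^{\lfloor t\rfloor}.
\]
For every $\delta>0$, the Euler scheme $X^\delta_{n+1}=X^\delta_n+\delta b(X^\delta_n)+\sigma\sqrt\delta\,G_n$, with independent standard Gaussian vectors $G_n$, has a unique invariant probability measure $\mu^\delta$. If $\delta\leqslant1$ then, for every initial law,
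\[
\|\mathrm{Law}(X^\delta_n)-\mu^\delta\|_{TV}\leqslant(1-\alpha)^{\lfloor n\delta/2\rfloor}.
\]
\end{prop}

\begin{proof}
For the diffusion, apply \eqref{eq:key} and Lemma~\ref{l:half} with $T=1$ and $m=\ell$. The measure $\mu=\mu P_1$ is equivalent to $\ell$ because every $P_1(x,\cdot)$ is.

The Euler scheme is the process of Lemma~\ref{l:comp} with $\beta_t=b(X_{\delta\lfloor t/\delta\rfloor})$, observed at the times $n\delta$. So \eqref{eq:key} and Lemma~\ref{l:half} apply with $T=\delta\lceil1/\delta\rceil$, and $T\leqslant2$ when $\delta\leqslant1$.
\end{proof}

We now consider the noisy GAD. In the next statement and its proof, $\ell$ is the normalized volume on $E=\T^d\times\R\mathrm P^{d-1}$, and $\mathcal H$ is the convex hull of $\{\na^2U(x):x\in\T^d\}$.

\begin{prop}\label{p:GAD}
If $U\in\mathcal C^3$, then \eqref{eq:GAD} is well-posed. Assume in addition that:
\begin{itemize}
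\item[(i)] for some $\tilde z=(\tilde x,\tilde v)\in E$, the projections on $\tilde v^\perp$ of the vectors $\partial_{x_i}\na^2U(\tilde x)\tilde v$, $1\leqslant i\leqslant d$, span $\tilde v^\perp$;
\item[(ii)] every $v\in\R\mathrm P^{d-1}$ is the lowest eigenspace of some $H\in\mathcal H$.
\end{itemize}
Then the noisy GAD has a unique invariant probability measure $\mu$. It has a positive density with respect to $\ell$, and the law of the process converges to $\mu$ exponentially fast in total variation, uniformly in the initial condition.
\end{prop}

\begin{proof}
The coefficients are Lipschitz, which gives well-posedness. For $z=(x,v)$ and a continuous path $w$ with $w_0=0$, set $\phi_t^w(z)=(x+w_t,v_t)$, where $\dot v_t=\Psi(x+w_t,v_t)$ and $v_0=v$. Equivalently, $v_t$ is the direction of $M_tv$, where
\[
\dot M_t=-\eta^{-1}\na^2U(x+w_t)M_t,\qquad M_0=\Id .
\]
The map $\phi_t^w$ is a $\mathcal C^1$ diffeomorphism of $E$, and $\phi^w_t(z)$ is continuous in $(z,w)$. Let $P_t$ be the semigroup of the noisy GAD, and let $Q_t(z,A)=\PP(\phi_t^{\sigma B}(z)\in A)$, which is also a Markov semigroup. Since $(X_t,V_t)=\phi_t^{X-x}(z)$, Lemma~\ref{l:comp} gives
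\begin{equation}\label{eq:PQ}
P_t(z,A)\geqslant c\,Q_t(z,A)^2,\qquad Q_t(z,A)\geqslant c\,P_t(z,A)^2 .
\end{equation}
Here and below, $c>0$ denotes constants which do not depend on $z$ or $A$.

\emph{Accessibility.} We claim that (ii) implies that, for every non-empty open $O\subset E$, there is $T$ with $\inf_zQ_T(z,O)>0$. Fix $(x_*,v_*)\in O$. Given $v$, choose $v'$ orthogonal to neither $v$ nor $v_*$, and let $H,H'$ be given by (ii) for $v_*,v'$. As $T\to\infty$, a positive multiple of $N_T=e^{-TH/(2\eta)}e^{-TH'/(2\eta)}$ tends to $v_*v_*^Tv'v'^T$. So $(x_*,N_T\hat v)\in O$ for all large $T$ and all $\hat v$ near $v$. By compactness, a single $T$ serves for all directions, with $H'$ depending on the direction.

By the Lie--Trotter formula, $N_T$ is a limit of matrices $M_T$ associated with piecewise constant position paths. Since $M_T$ depends continuously on $\na^2U(x+w)\in L^1(0,T)$, these paths can be replaced by continuous ones from $x$ to $x_*$. For every $z$, the open set $\{w:\phi_T^w(z)\in O\}$ is thus non-empty, and so has positive Wiener measure. The function $Q_T(\cdot,O)$ is positive, and lower semicontinuous by Fatou's lemma, which proves the claim.

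\emph{Convergence.} By (i), there is a subspace $\Lambda\subset\R^d$ of dimension $d-1$ on which $\partial_x\Psi(\tilde z)$ is injective. For $\tau>0$ and $\xi=(p,q)\in\R^d\times\Lambda$, set
\[
h^\xi_t=\frac t\tau\,p+\frac t\tau\Big(1-\frac t\tau\Big)q,\qquad \Phi(\xi;z,w)=\phi_\tau^{w+h^\xi}(z).
\]
Both $\Phi$ and $\partial_\xi\Phi$ are jointly continuous. The position component of $\Phi(\xi;\tilde z,0)$ is $\tilde x+p$. By the linearized equation, the derivative in $q$ at $\xi=0$ of its direction component is $\frac\tau6\partial_x\Psi(\tilde z)+o(\tau)$, in a chart around $\tilde v$. We can thus fix a small $\tau$ such that $\partial_\xi\Phi(0;\tilde z,0)$ is invertible.

The implicit function theorem with parameters then gives a ball $\Xi$, a number $r>0$ and non-empty open sets $O,O'\subset E$ with the following property. For $z\in O$ and $\sup_{[0,\tau]}|w|<r$, the maps $\Phi(\cdot;z,w)$ are uniformly Lipschitz on $\Xi$, and $\Phi(\Xi;z,w)\supset O'$. For such $z$ and $w$, the set $\{\xi\in\Xi:\Phi(\xi;z,w)\in A\}$ therefore has volume at least $c\,\ell(A\cap O')$. Apply Lemma~\ref{l:comp} with $\beta=\dot h^\xi$, integrate over $\xi$ and use Jensen's inequality. Since $\PP(\sup_{[0,\tau]}|\sigma B|<r)>0$, we get, for $z\in O$,
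\[
Q_\tau(z,A)\geqslant c\Big(\int_\Xi\PP\big(\Phi(\xi;z,\sigma B)\in A\big)\dd\xi\Big)^2\geqslant c\,\ell(A\cap O')^2 .
\]
By accessibility, the same bound holds for $Q_{T+\tau}(z,A)$ and all $z\in E$. Then \eqref{eq:PQ} yields
\begin{equation}\label{eq:four}
P_{T+\tau}(z,A)\geqslant c\,\ell(A\cap O')^4,
\end{equation}
and Lemma~\ref{l:half} applies with $m=\ell(\cdot\mid O')$.

\emph{Density.} Write $\phi_t=\phi_t^{\sigma B}$. If $\ell(A)=0$, then $\ell Q_t(A)=\E\,\ell(\phi_t^{-1}(A))=0$. So $\ell P_t(A)=0$ by \eqref{eq:PQ}, and $\mu(A)=0$ by letting $t\to\infty$.

For the converse, note that $\na^2U$ is continuous with mean zero on the torus. A linear form which is non-negative on $\mathcal H$ thus vanishes on $\mathcal H$, which means that $0$ is interior to $\mathcal H$ within its linear span. Consequently $-U$ also satisfies (ii). Now $\phi_t^{-1}$ is the map associated with $-U$ and the Brownian path $s\mapsto\sigma(B_{t-s}-B_t)$. By accessibility, there is $t$ such that $\PP(y\in\phi_t(O'))>0$ for all $y\in E$.

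Suppose that $\mu(A)=0$. Then $P_t(\cdot,A)$ vanishes $\mu$-almost everywhere. By \eqref{eq:four} and \eqref{eq:PQ}, $Q_t(\cdot,A)$ vanishes $\ell$-almost everywhere on $O'$. Almost surely, $O'\cap\phi_t^{-1}(A)$ is thus negligible, and so is its image $\phi_t(O')\cap A$. Hence $\int_A\PP(y\in\phi_t(O'))\,\ell(\dd y)=0$, and $\ell(A)=0$. So $\mu$ and $\ell$ are equivalent.
\end{proof}

\subsection{Switched processes}

Consider \eqref{eq:switch}, where now $I$ is any irreducible continuous-time Markov chain on a finite set, independent of $B$, and the $H_i:\T^d\to\R^d$ are any Borel functions with $|H_i|\leqslant K$. Solutions are taken in a filtration for which $B$ is a Brownian motion and the path of $I$ is known at time $0$. This includes all solutions adapted to $(B,I)$. Fix a mode $i_0$ and let $p=\min_i\PP(I_1=i_0\mid I_0=i)>0$.

\begin{prop}\label{p:switch}
For every initial condition, \eqref{eq:switch} has a pathwise unique solution, which is adapted to $(B,I)$. The pair $(X,I)$ is a Markov process with a unique invariant probability measure $\mu$ and, for every initial law,
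\[
\|\mathrm{Law}(X_t,I_t)-\mu\|_{TV}\leqslant(1-\alpha)^{\lfloor t\rfloor},\qquad \alpha=\tfrac14\,p\,a^2e^{-K^2/\sigma^2}.
\]
\end{prop}

\begin{proof}
Given $I$, the switching times are deterministic and $B$ is still a Brownian motion. Applying Proposition~\ref{p:wp} between successive switches gives existence and uniqueness, with $X$ a measurable function of $(X_0,I,B)$. By uniqueness, $X_{s+\cdot}$ is the same function of $(X_s,I_{s+\cdot},B_{s+\cdot}-B_s)$, whence the Markov property. Using \eqref{eq:key} conditionally on $I$, we get
\[
\PP(X_1\in A,\ I_1=i_0)\geqslant p\,a^2e^{-K^2/\sigma^2}\ell(A)^2
\]
from every starting point. Lemma~\ref{l:half} applies with $m=\ell\otimes\delta_{i_0}$.
\end{proof}

\begin{rem}
We have not needed \cite[Proposition 5]{JM}, which allows arbitrary well-posed modes, provided that one mode $i_0$ satisfies a Doeblin condition at some time $T$. In that setting, as in \cite{JM}, one requires $I$ to equal $i_0$ on $[1,1+T]$, and this gives the hypothesis of Lemma~\ref{l:half} at time $1+T$.
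\end{rem}

For the ISP, $|H_0|=|H_1|=|\na U|$ and $p=(1-e^{-2\nu})/2$. We obtain the main result of \cite{JM}, with an explicit rate.

\begin{cor}\label{cor:ISP}
For all $U\in\mathcal C^2(\T^d)$ and $\varepsilon,\nu>0$, the ISP exists, is pathwise unique, and is a Markov process with a unique stationary measure $\mu$. For every initial law and all $t\geqslant0$,
\[
\|\mathrm{Law}(X_t,I_t)-\mu\|_{TV}\leqslant(1-\alpha)^{\lfloor t\rfloor},\qquad
\alpha=\frac{1-e^{-2\nu}}{8(4\pi\varepsilon)^d}\exp\Big(-\frac{d+4\|\na U\|_\infty^2}{8\varepsilon}\Big).
\]
\end{cor}

\end{document}
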